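\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newenvironment{pf}{\par\noindent{\bf Proof: }}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Temporal quadratic and even power variations of the nonlinear stochastic heat equation: a short martingale proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $u$ solve the stochastic heat equation on the real line with a fractional Laplacian of order $\alpha\in(1,2]$, space-time white noise, a Lipschitz noise coefficient and zero initial value. Olivera and Tudor found, with a rate, the limits of its renormalized quadratic variation in time and of its variation of order $\frac{2\alpha}{\alpha-1}$, when this order is an even integer. We prove both theorems by one short argument, which expands each power of an increment in Hermite martingales and uses no Gaussian approximation. It applies to every even power and gives the better rate $N^{-\frac{\alpha-1}{2\alpha}}$ in each $L^q(\Omega)$, $q<\infty$, for $N$ equal time steps in $[0,1]$.
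\end{abstract}

{\bf 2020 AMS Classification Numbers:} 60H15, 60G44, 60F25.

\vskip0.3cm

{\bf Key Words and Phrases:} stochastic heat equation, fractional Laplacian, power variation, Hermite martingales, parameter estimation.

\section{Introduction}

The subject of this note is the equation
\begin{equation}\label{spde}
\frac{\partial u_\theta}{\partial t}(t,x)=-\theta(-\Delta)^{\frac\alpha2}u_\theta(t,x)+\sigma(u_\theta(t,x))\dot W(t,x),\qquad t\ge0,\ x\in\R,
\end{equation}
started from $u_\theta(0,\cdot)=0$. Here $\theta>0$, $\alpha\in(1,2]$, the function $\sigma$ is globally Lipschitz and $W$ is a space-time white noise. We write $u=u_1$ and
\[
H=\frac{\alpha-1}{2\alpha}\in\Big(0,\frac14\Big],\qquad c_\alpha=\frac{\Gamma(1/\alpha)}{\pi(\alpha-1)},\qquad m_p=\E|Z|^p,\quad Z\sim N(0,1).
\]
Given a point $x$ and the times $t_i=i/N$, the renormalized variation of order $p$ is
\[
S_{N,p}(u)=N^{pH-1}\sum_{i=1}^N|u(t_i,x)-u(t_{i-1},x)|^p .
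\]
Theorems 1 and 2 of Olivera and Tudor \cite{OT} state that it converges in $L^1(\Omega)$ to
\[
L_p(u)=m_p\,c_\alpha^{p/2}\int_0^1|\sigma(u(s,x))|^p\,ds
\]
for $p=2$, and for $p=1/H$ if this is an even integer. Their error bound is $CN^{-H\frac{2\alpha-1}{2\alpha+1}}$ in both cases. We prove the bound $CN^{-H}$, for every even $p\geq2$ and in every $L^q(\Omega)$ with $q<\infty$. When $\alpha=2$, this replaces $N^{-3/20}$ by $N^{-1/4}$.

For $\alpha=2$, the quartic variation was computed in \cite{PoTr} and, with additive noise, in \cite{Sw}. A law of large numbers for general functionals of the increments, again with the standard Laplacian, is proved in \cite{Chong}. Besides \cite{OT}, the works closest to ours are \cite{LSY} and \cite{LHY}, both on time intervals away from zero. The first obtains the quadratic variation for (\ref{spde}) with the rate $N^{-H\frac{\alpha+1}{3\alpha-1}}$. The second treats all real $p\ge2$, with a rate, for an equation which is also fractional in time.

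The proofs in \cite{LHY}, \cite{LSY} and \cite{OT} follow the method of Posp\'{\i}\v{s}il and Tribe \cite{PoTr}. They freeze $\sigma(u)$ at a distance $N^{-\beta}$ before each increment, replace the earlier noise by an independent copy, and choose $\beta$ to control the errors. A weighted law of large numbers must then be proved for the resulting Gaussian variables.

None of these steps is needed here. A rescaled increment $X$ is the terminal value of a continuous martingale, and we compare it with the terminal bracket $Q$ of that martingale. The bracket is an ordinary integral of $\sigma^2(u)$, so the H\"older continuity of $u$ shows that it is close to $c_\alpha\sigma^2(u)$. For even $p$, an exact identity writes $X^p-m_pQ^{p/2}$ in terms of martingales. For instance,
\[
X^4-3Q^2=(X^4-6X^2Q+3Q^2)+6Q\,(X^2-Q),
\]
and each expression in parentheses is the terminal value of a martingale. One estimate on martingale differences shows that all such terms average out.

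The tools are classical. Comparing a squared increment with a bracket is the usual treatment of the realized variance of a semimartingale \cite{JP}, although $u(\cdot,x)$ is in general not one. Hermite martingales and their moment bounds are in \cite{CK} and \cite[Chapter IV]{RY}. Grouping martingale differences by their lag is a device from the theory of mixingales \cite{McL}. The squared increment of the kernel is viewed as a measure in \cite{BCP} and \cite{Chong}. Our contribution is to combine these tools so as to bypass the Gaussian approximation.

Section 2 collects the facts on the solution and on martingales that we use. Section 3 proves the limit theorems, and Section 4 draws a consequence for the estimators of \cite{OT}. The computations with the Green kernel are in Section 5 (the Appendix).

\section{Preliminaries}

We denote by $\|\cdot\|_q$ the norm of $L^q(\Omega)$. Every estimate involving $q$ holds for all $q\in[2,\infty)$. Constants $C$ may depend on $\alpha$, $\sigma$ and the exponents $p,q,l,n$, but not on $N$, $x$ or the indices $i,j,k$.

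\subsection{The solution}

Let $(\mathcal F_t)$ be the augmented filtration of $W$. If $\phi$ is a predictable field with $\E\int_0^1\int_\R\phi^2\,dy\,ds<\infty$, then the Walsh integral $\int_0^t\int_\R\phi\,dW$, $t\le1$, is a continuous martingale with bracket $\int_0^t\int_\R\phi^2\,dy\,ds$ (see \cite{Walsh}). The Green kernel is
\begin{equation}\label{G}
G(t,z)=\frac1{2\pi}\int_\R e^{-\mathrm{i}z\xi-t|\xi|^\alpha}d\xi=t^{-1/\alpha}G(1,t^{-1/\alpha}z),\qquad t>0,
\end{equation}
with $G(t,z)=0$ for $t\le0$. From the existence theory (see \cite{ChD}, \cite{DD}) we take only the following: there is a unique predictable field $u$ such that
\begin{equation}\label{mild}
u(t,x)=\int_0^t\int_\R G(t-s,x-y)\sigma(u(s,y))\,W(ds,dy)
\end{equation}
for $t\le1$ and $x\in\R$, and
\begin{equation}\label{mom}
\sup_{t\le1,\,x\in\R}\|u(t,x)\|_q<\infty .
\end{equation}
A standard consequence, whose proof is recalled in the Appendix, is
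\begin{equation}\label{hol}
\|u(t,x)-u(s,y)\|_q\le C\big(|t-s|^H+|x-y|^{\alpha H}\big),\qquad s,t\in[0,1],\ x,y\in\R .
\end{equation}
We use the continuous modification of $u$. Since $|\sigma^2(a)-\sigma^2(b)|\le C|a-b|(1+|a|+|b|)$, the Cauchy--Schwarz inequality shows that (\ref{mom}) and (\ref{hol}) also hold with $\sigma^2(u)$ in place of $u$.

The kernel enters the argument through the measure
\[
\mu(dr,dz)=\big(G(r,z)-G(r-1,z)\big)^2\,dr\,dz\qquad\mbox{on }(0,\infty)\times\R .
\]

\begin{lemma}\label{lmu}
The total mass of $\mu$ is $c_\alpha$. Moreover,
\[
\mu(r>k)\le C(1+k)^{-3/2}\quad\mbox{for }k\ge0,\qquad\int\big(r^H+|z|^{\alpha H}\big)\,d\mu<\infty .
\]
\end{lemma}
This follows from scaling and Plancherel's identity; see the Appendix.

\subsection{Some useful properties of martingales}

If $d_1,d_2,\ldots$ is a finite sequence of martingale differences, then
\begin{equation}\label{burk}
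\Big\|\sum_i d_i\Big\|_q^2\le C\sum_i\|d_i\|_q^2 .
\end{equation}
For $q=2$, which suffices to recover the theorems of \cite{OT}, this is orthogonality. For $q>2$ it follows from Burkholder's square function inequality \cite{Bu} and Minkowski's inequality.

Define the Hermite polynomials $h_n(z,v)$ by $e^{\lambda z-\lambda^2v/2}=\sum_{n\ge0}h_n(z,v)\lambda^n/n!$. Multiply by $e^{\lambda^2v/2}$ and compare the coefficients of $\lambda^p$. For even $p\ge2$, since $h_0=1$ and $m_p=p!/(2^{p/2}(p/2)!)$, this gives
\begin{equation}\label{exp}
z^p=m_pv^{p/2}+\sum_{l=0}^{p/2-1}\frac{p!}{2^l\,l!\,(p-2l)!}\,v^l\,h_{p-2l}(z,v).
\end{equation}

\begin{lemma}\label{lher}
Let $M$ be a continuous martingale with $M_0=0$, whose bracket $A$ has finite moments of all orders. For $n\ge2$, the process $h_n(M_t,A_t)$ is a martingale starting from zero, and
\[
\|h_n(M_t,A_t)\|_q\le C\|A_t\|_{nq/2}^{n/2}.
\]
\end{lemma}
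\begin{pf}
The generating function gives $\partial_vh_n+\frac12\partial_z^2h_n=0$, so the process is a local martingale by It\^o's formula. It also shows that $h_n$ is a linear combination of the monomials $z^{n-2j}v^j$, whence $|h_n(z,v)|\le C(|z|^n+v^{n/2})$ for $v\ge0$. The Burkholder--Davis--Gundy inequality $\E\sup_{s\le t}|M_s|^{nq}\le C\,\E A_t^{nq/2}$ now gives the stated bound, even for $\sup_{s\le t}|h_n(M_s,A_s)|$. In particular, the local martingale is a martingale.
\end{pf}

\section{Quadratic and higher order variations of the solution}

\subsection{The increments and their brackets}

Fix $N\ge1$ and $x\in\R$. For $1\le i\le N$ and $0\le t\le t_i$, set
\[
M_i(t)=N^H\int_0^t\int_\R\big(G(t_i-s,x-y)-G(t_{i-1}-s,x-y)\big)\sigma(u(s,y))\,W(ds,dy).
\]
This is a continuous martingale in $t$. Let $A_i$ be its bracket, and put
\[
X_i=M_i(t_i),\qquad Q_i=A_i(t_i),\qquad w(s)=c_\alpha\sigma^2(u(s,x)).
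\]
By (\ref{mild}), $X_i=N^H(u(t_i,x)-u(t_{i-1},x))$. Therefore
\begin{equation}\label{SL}
S_{N,p}(u)=\frac1N\sum_{i=1}^N|X_i|^p,\qquad L_p(u)=m_p\int_0^1w(s)^{p/2}ds .
\end{equation}

\begin{lemma}\label{lbr}
For $0\le j\le i$,
\begin{equation}\label{tail}
\|A_i(t_j)\|_q\le C(1+i-j)^{-3/2}.
\end{equation}
For every integer $l\ge0$, for $1\le k\le i$ and for $s\in[t_{i-k},t_i]$,
\begin{equation}\label{near}
\|Q_i^l-w(s)^l\|_q\le C\big((k/N)^H+i^{-3/2}\big).
\end{equation}
\end{lemma}
\begin{pf}
In the integral defining the bracket, write the time variable as $t_i-r/N$ and the space variable as $x-N^{-1/\alpha}z$. By (\ref{G}), the powers of $N$ combine into $N^{2H}N^{2/\alpha}N^{-1-1/\alpha}=1$. Thus
\[
A_i(t_j)=\int_{\{i-j<r\le i\}}F\,d\mu,\qquad F(r,z)=\sigma^2\big(u(t_i-r/N,\,x-N^{-1/\alpha}z)\big).
\]
Minkowski's inequality, (\ref{mom}) and Lemma \ref{lmu} give (\ref{tail}). Since $\mu$ has mass $c_\alpha$,
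\[
Q_i-w(s)=\int_{\{r\le i\}}\big(F-\sigma^2(u(s,x))\big)\,d\mu-\sigma^2(u(s,x))\,\mu(r>i).
\]
By (\ref{hol}), the $L^q$ norm of the integrand is at most $CN^{-H}(k^H+r^H+|z|^{\alpha H})$. Lemma \ref{lmu} then gives (\ref{near}) for $l=1$. The case $l=0$ is trivial. For $l\ge2$, use $|a^l-b^l|\le l|a-b|(a+b)^{l-1}$ for $a,b\ge0$ and Cauchy--Schwarz, noting that $Q_i$ and $w(s)$ are bounded in every $L^q$.
\end{pf}

The next estimate disposes of all the terms of (\ref{exp}) except the first.

\begin{prop}\label{pmain}
For all integers $l\ge0$ and $n\ge2$,
\[
\Big\|\frac1N\sum_{i=1}^NQ_i^l\,h_n(X_i,Q_i)\Big\|_q\le CN^{-H}.
\]
\end{prop}
\begin{pf}
Let $Y_i(t)=h_n(M_i(t),A_i(t))$. By Lemma \ref{lher}, (\ref{tail}) and $n\ge2$, this is a martingale with $Y_i(0)=0$ and $\|Y_i(t_j)\|_{2q}\le C(1+i-j)^{-3/2}$. Its increments $D_{i,k}=Y_i(t_{i-k+1})-Y_i(t_{i-k})$ therefore satisfy
\[
h_n(X_i,Q_i)=\sum_{k=1}^iD_{i,k},\qquad\|D_{i,k}\|_{2q}\le Ck^{-3/2}.
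\]
After grouping the terms by the lag $k$, the average to be estimated becomes
\begin{equation}\label{lag}
\sum_{k=1}^N\bigg[\frac1N\sum_{i=k}^Nw(t_{i-k})^lD_{i,k}+\frac1N\sum_{i=k}^N\big(Q_i^l-w(t_{i-k})^l\big)D_{i,k}\bigg].
\end{equation}
Fix $k$. The variable $w(t_{i-k})^lD_{i,k}$ is $\mathcal F_{t_{i-k+1}}$-measurable and has zero conditional mean given $\mathcal F_{t_{i-k}}$. Its $L^q$ norm is at most $Ck^{-3/2}$. By (\ref{burk}), the first term in the square brackets has $L^q$ norm at most $Ck^{-3/2}N^{-1/2}$. By Cauchy--Schwarz and (\ref{near}), the second has $L^q$ norm at most $Ck^{-3/2}\big((k/N)^H+N^{-1}\big)$. Since $H<\frac12$, the norm of (\ref{lag}) is at most
\[
CN^{-H}\sum_{k\ge1}k^{H-3/2}\le CN^{-H}.
\]
\end{pf}

\subsection{The limit theorem}

\begin{theorem}\label{tmain}
Let $\alpha\in(1,2]$, let $\sigma$ be globally Lipschitz and let $u$ be given by (\ref{mild}). For every even integer $p\ge2$ and every $q\in[2,\infty)$, there is a constant $C$ such that, for all $N\ge1$ and $x\in\R$,
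\[
\Big\|S_{N,p}(u)-m_p\,c_\alpha^{p/2}\int_0^1\sigma^p(u(s,x))\,ds\Big\|_q\le CN^{-\frac{\alpha-1}{2\alpha}}.
\]
\end{theorem}
\begin{pf}
Apply (\ref{exp}) with $(z,v)=(X_i,Q_i)$ and average over $i$. Proposition \ref{pmain} gives
\[
\Big\|S_{N,p}(u)-\frac{m_p}N\sum_{i=1}^NQ_i^{p/2}\Big\|_q\le CN^{-H}.
\]
By (\ref{near}) with $k=1$,
\[
\Big\|\frac1N\sum_{i=1}^NQ_i^{p/2}-\int_0^1w(s)^{p/2}ds\Big\|_q\le\sum_{i=1}^N\int_{t_{i-1}}^{t_i}\big\|Q_i^{p/2}-w(s)^{p/2}\big\|_q\,ds\le CN^{-H}.
\]
Together with (\ref{SL}), these two bounds prove the theorem.
\end{pf}

\begin{corollary}[Theorems 1 and 2 of \cite{OT}]\label{cOT}
Under the assumptions of Theorem \ref{tmain}, let $C_{0,\alpha}=\sqrt{c_\alpha}$ and $\gamma=\frac{(\alpha-1)(2\alpha-1)}{2\alpha(2\alpha+1)}$. Then
\[
\E\Big|N^{-\frac1\alpha}\sum_{i=1}^N\big(u(t_i,x)-u(t_{i-1},x)\big)^2-C_{0,\alpha}^2\int_0^1\sigma^2(u(s,x))\,ds\Big|\le CN^{-\gamma}.
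\]
If $p=\frac{2\alpha}{\alpha-1}$ is an even integer and $B_{0,\alpha}=m_pC_{0,\alpha}^p$, then also
\[
\E\Big|\sum_{i=1}^N|u(t_i,x)-u(t_{i-1},x)|^p-B_{0,\alpha}\int_0^1\sigma^p(u(s,x))\,ds\Big|\le CN^{-\gamma}.
\]
\end{corollary}
\begin{pf}
Take $p=2$ and $p=1/H$ in Theorem \ref{tmain}, and note that $2H-1=-1/\alpha$ and $\gamma<H$.
\end{pf}

These are the constants of \cite{OT}. In that paper, $C_{0,\alpha}$ is defined by writing the solution for $\sigma\equiv1$ as $C_{0,\alpha}$ times a standard fractional Brownian motion, plus a process whose increment over $[i-1,i]$ tends to zero in $L^2(\Omega)$ as $i\to\infty$. The increment of that solution over $[i-1,i]$ has variance $\mu(r\le i)$, so $C_{0,\alpha}^2=\lim_i\mu(r\le i)=c_\alpha$.

If no rate is required, the even powers determine all the others.

\begin{corollary}\label{call}
Under the same assumptions on $\alpha$, $\sigma$ and $u$, for every $x\in\R$ and every real $p>0$, we have $S_{N,p}(u)\to L_p(u)$ almost surely and in each $L^q(\Omega)$, $q<\infty$.
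\end{corollary}
\begin{pf}
For even $p$, Theorem \ref{tmain} with $qH>1$ gives $\sum_N\E|S_{N,p}(u)-L_p(u)|^q<\infty$, hence almost sure convergence. So, almost surely, every moment of $\nu_N=\frac1{2N}\sum_i(\delta_{X_i}+\delta_{-X_i})$ converges to the corresponding moment of the normal mixture $\nu=\int_0^1N(0,w(s))\,ds$; the odd moments vanish. The path $w$ is bounded, so $\nu$ has a finite Laplace transform and is determined by its moments. By the method of moments, $\nu_N\to\nu$ weakly. As the higher moments of $\nu_N$ are bounded in $N$, we get $\int|z|^pd\nu_N\to\int|z|^pd\nu$ for all $p>0$, which is the almost sure statement. Finally, by (\ref{hol}), $S_{N,p}(u)$ is bounded in $L^{2q}(\Omega)$, so it also converges in $L^q(\Omega)$.
\end{pf}

\begin{remark}
\begin{enumerate}
\item For the quadratic variation, (\ref{exp}) reduces to $z^2=v+(z^2-v)$. Only $l=0$ occurs, and the second term in (\ref{lag}) vanishes.
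\item The rate $N^{-H}$ is proved only for even $p$, and we do not claim that it is optimal. For smooth $\sigma$, cancellations leading to a central limit theorem are exhibited in \cite{Chong2}, for the standard Laplacian and certain spatially correlated noises.
\end{enumerate}
\end{remark}

\section{Application to parameter estimation}

Put $R_{N,p}=\frac1N\sum_{i=1}^N|\sigma(u_\theta(t_i,x))|^p$ and
\[
\widehat\alpha_N=\frac{\log N}{\log\Big(R_{N,2}^{-1}\sum_{i=1}^N\big(u_\theta(t_i,x)-u_\theta(t_{i-1},x)\big)^2\Big)},\qquad
\widehat\theta_{N,p}=\bigg(\frac{m_p\,c_\alpha^{p/2}R_{N,p}}{S_{N,p}(u_\theta)}\bigg)^{\frac{2\alpha}p}.
\]
The second estimator requires $\alpha$ to be known. With $p=2$ or $p=1/H$, these are the estimators whose convergence in probability is studied in \cite{OT}. We assume $\sigma(0)\neq0$, since otherwise the solution vanishes identically.

\begin{prop}
Let $u_\theta$ be the mild solution of (\ref{spde}), with $\sigma(0)\ne0$. For every $x\in\R$ and $p>0$, almost surely, the estimators are defined for large $N$, and $\widehat\alpha_N\to\alpha$ and $\widehat\theta_{N,p}\to\theta$.
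\end{prop}
\begin{pf}
The Green kernel of (\ref{spde}) is $G(\theta t,z)=\theta^{-1/\alpha}G(t,\theta^{-1/\alpha}z)$. Hence $(t,y)\mapsto u_\theta(t,\theta^{1/\alpha}y)$ solves (\ref{mild}) with the coefficient $\theta^{-1/(2\alpha)}\sigma$ and the white noise $W'(t,B)=\theta^{-1/(2\alpha)}W(t,\theta^{1/\alpha}B)$. By Corollary \ref{call}, $S_{N,p}(u_\theta)\to\theta^{-p/(2\alpha)}L_p(u_\theta)$ almost surely. By continuity, $m_pc_\alpha^{p/2}R_{N,p}\to L_p(u_\theta)$, and this limit is positive because $\sigma(u_\theta(0,x))\ne0$. This proves the claim for $\widehat\theta_{N,p}$. Taking $p=2$, it also shows that the denominator of $\widehat\alpha_N$ is $\frac1\alpha\log N+O(1)$.
\end{pf}

\section{Appendix}

\subsection{Proof of Lemma \ref{lmu}}

Apply Plancherel's identity in $z$, then integrate separately over $r\le1$ and $r>1$. The mass of $\mu$ is
\[
\frac1{2\pi}\int_\R\frac{1-e^{-2|\xi|^\alpha}+(1-e^{-|\xi|^\alpha})^2}{2|\xi|^\alpha}\,d\xi=\frac1\pi\int_0^\infty\frac{1-e^{-\xi^\alpha}}{\xi^\alpha}\,d\xi .
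\]
Integration by parts turns this into $\frac{\alpha}{\pi(\alpha-1)}\int_0^\infty e^{-\xi^\alpha}d\xi=c_\alpha$.

The Fourier transforms of $G(1,\cdot)$ and $\partial_tG(1,\cdot)$ are $e^{-|\xi|^\alpha}$ and $-|\xi|^\alpha e^{-|\xi|^\alpha}$. They belong to $L^2(\R)$ together with their first derivatives, so $G(1,\cdot)$ and $\partial_tG(1,\cdot)$ are square integrable against $(1+z^2)\,dz$. For $a\in\{0,\alpha H\}$, scaling therefore gives
\[
\int_\R|z|^aG(r,z)^2dz=Cr^{\frac{a-1}\alpha},\qquad\int_\R|z|^a\big(\partial_tG(r,z)\big)^2dz=Cr^{\frac{a-1}\alpha-2}.
\]
Since $\alpha>1$, the first identity shows that $\int_{\{r\le2\}}|z|^ad\mu<\infty$. For $r>2$, the second one and Cauchy--Schwarz yield
\[
\int_\R|z|^a\big(G(r,z)-G(r-1,z)\big)^2dz\le\int_{r-1}^r\int_\R|z|^a\big(\partial_tG(s,z)\big)^2dz\,ds\le Cr^{\frac{a-1}\alpha-2}.
\]
For $a=0$ this is at most $Cr^{-5/2}$, which gives the tail bound and the integrability of $r^H$. For $a=\alpha H\le\frac12$ it is at most $Cr^{-2}$, which gives the integrability of $|z|^{\alpha H}$. \hfill$\blacksquare$

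\subsection{Proof of the bound (\ref{hol})}

By (\ref{mild}), an increment of $u$ has the form $\int_0^1\int_\R\phi\,\sigma(u)\,dW$ with $\phi$ deterministic. The Burkholder--Davis--Gundy and Minkowski inequalities, with (\ref{mom}), bound the square of its $L^q$ norm by $C\iint\phi^2$. For a time increment of length $\delta$, scaling gives $\iint\phi^2\le c_\alpha\delta^{2H}$. For a space increment of length $\delta$, Plancherel's identity gives
\[
\iint\phi^2\le\frac1{2\pi}\int_\R\frac{1-\cos(\delta\xi)}{|\xi|^\alpha}\,d\xi=C\delta^{\alpha-1}=C\delta^{2\alpha H}.
\]
The triangle inequality completes the proof. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{BCP}
O. E. Barndorff-Nielsen, J. M. Corcuera and M. Podolskij (2011): {\em Multipower variation for Brownian semistationary processes.} Bernoulli 17 (4), 1159--1194.

\bibitem{Bu}
D. L. Burkholder (1973): {\em Distribution function inequalities for martingales.} Ann. Probab. 1 (1), 19--42.

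\bibitem{CK}
E. Carlen and P. Kr\'ee (1991): {\em $L^p$ estimates on iterated stochastic integrals.} Ann. Probab. 19 (1), 354--368.

\bibitem{ChD}
L. Chen and R. C. Dalang (2015): {\em Moments, intermittency and growth indices for the nonlinear fractional stochastic heat equation.} Stoch. Partial Differ. Equ. Anal. Comput. 3, 360--397.

\bibitem{Chong}
C. Chong (2020): {\em High-frequency analysis of parabolic stochastic PDEs.} Ann. Statist. 48, 1143--1167.

\bibitem{Chong2}
C. Chong (2019): {\em High-frequency analysis of parabolic stochastic PDEs with multiplicative noise: Part I.} Preprint arXiv:1908.04145.

\bibitem{DD}
L. Debbi and M. Dozzi (2005): {\em On the solutions of nonlinear stochastic fractional partial differential equations in one spatial dimension.} Stochastic Process. Appl. 115, 1764--1781.

\bibitem{JP}
J. Jacod and P. Protter (2012): {\em Discretization of Processes.} Springer.

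\bibitem{LHY}
Y. Li, Y. Hu and L. Yan (2026): {\em Exact temporal variations and parameter estimation for space-time fractional stochastic heat equations driven by multiplicative noise.} Preprint arXiv:2610.04564.

\bibitem{LSY}
Y. Li, H. Shu and L. Yan (2024): {\em Exact temporal variation for fractional stochastic heat equation driven by space-time white noise.} Preprint arXiv:2410.20426, version dated July 2026.

\bibitem{McL}
D. L. McLeish (1975): {\em A maximal inequality and dependent strong laws.} Ann. Probab. 3 (5), 829--839.

\bibitem{OT}
C. Olivera and C. A. Tudor (2025): {\em Temporal quadratic and higher order variation for the nonlinear stochastic heat equation and applications to parameter estimation.} Preprint arXiv:2504.18450.

\bibitem{PoTr}
J. Posp\'{\i}\v{s}il and R. Tribe (2007): {\em Parameter estimates and exact variations for stochastic heat equations driven by space-time white noise.} Stoch. Anal. Appl. 25 (3), 593--611.

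\bibitem{RY}
D. Revuz and M. Yor (1999): {\em Continuous Martingales and Brownian Motion.} Third edition, Springer.

\bibitem{Sw}
J. Swanson (2007): {\em Variations of the solution to a stochastic heat equation.} Ann. Probab. 35 (6), 2122--2159.

\bibitem{Walsh}
J. B. Walsh (1986): {\em An introduction to stochastic partial differential equations.} \'Ecole d'\'et\'e de probabilit\'es de Saint-Flour XIV, Lecture Notes in Math. 1180, Springer, 265--439.

\end{thebibliography}
\end{document}
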